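\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\Id}{\operatorname{Id}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spa}{\operatorname{span}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\def\tto{\rightrightarrows}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{remark}{Remark}[section]

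\title{The optimal rate for computing the resolvent of a sum\\ of randomly rotated maximally monotone operators\\ in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Splitting methods compute the resolvent of a sum of maximally monotone operators from the resolvents of the summands. In the worst case, their best possible error after $n$ rounds of evaluations has order $1/n$. We determine the optimal error when the operators are arbitrary but are rotated independently at random, with $n$ fixed and the dimension tending to infinity. At a unit vector, for problems with multipliers of norm at most $R$, where $R\geq3$, it equals $\min\{R/n,R^3/n^2\}$ up to absolute constants. No smoothness or nondegeneracy is assumed. The bound is attained by a parallel method of modified reflections, whose scalar parameters depend on the operators but not on the rotations. In the same limit, averages of several runs of this method come arbitrarily close to the least error that any algorithm with a sublinear number of evaluations can achieve for the given operators. The exponent $2$ comes from a dimension-free noise sensitivity inequality for the derivative of a nonexpansive mapping.
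\end{abstract}

\section{Introduction}

The \emph{averaged alternating modified reflections (AAMR) algorithm} was designed by Arag\'on Artacho and Campoy for best approximation problems~\cite{AAMR}, and they extended it in~\cite{AC} to the problem
\begin{equation}\label{eq:prob}
\text{Find } p=J_{A_1+\cdots+A_r}(q),
\end{equation}
where $A_1,\ldots,A_r$ are maximally monotone and $J_A:=(\Id+A)^{-1}$. The algorithm composes \emph{modified reflected resolvents} $2\beta J_{\gamma A_i}-\Id$. It converges whenever there are \emph{multipliers} $u_i\in A_i(p)$ with $p+\sum_iu_i=q$. Other methods for~\eqref{eq:prob} appear in~\cite{BC08,C09,DP}.

How fast can~\eqref{eq:prob} be solved from the individual resolvents? Linear rates are available under additional structure, such as a positive angle between two subspaces~\cite{ACrate} or smoothness~\cite{BR}, and they deteriorate with the corresponding condition number. If only the multipliers are bounded, accelerated splitting methods have error $O(1/n)$ after $n$ steps~\cite{BCHH,CP}, and this order cannot be improved; see~\cite{OX,WS} for lower bounds of this kind, and Remark~\ref{rem:worst}. The hard instances place the operators in a carefully chosen relative position. This leaves open whether the difficulty lies in the operators or in their alignment.

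In this work we separate the two. We keep the operators $A_i:\R^d\tto\R^d$ arbitrary and, as in~\cite{ALMT}, we randomize their orientation. Given independent Haar distributed orthogonal matrices $U_1,\ldots,U_r$ and a unit vector $q$, the problem becomes
\begin{equation}\label{eq:random}
\text{Find } p=J_{\sA_1+\cdots+\sA_r}(q),\qquad \sA_i:=U_i^TA_iU_i.
\end{equation}
An algorithm may know the operators $A_i$, but it learns about the rotations only by evaluating resolvents of the $\sA_i$, in $n$ parallel rounds. Throughout, $n$ and $r$ are fixed and $d\to\infty$. Our main result, Theorem~\ref{th:main}, says that for problems with $\sum_i\|u_i\|^2\leq R^2$, where $R\geq 3$, the best error that can be guaranteed with high probability is
\begin{equation}\label{eq:rate}
\min\left\{\frac{R}{n},\frac{R^3}{n^2}\right\},
\end{equation}
up to constants independent of $n$, $R$ and $r$. Thus, for fixed $R$, the number of rounds needed for accuracy $\varepsilon$ drops from $\varepsilon^{-1}$ to $\varepsilon^{-1/2}$. The upper bound uses one evaluation per operator and round. The lower bound allows $o(d)$ evaluations, and already holds for gradients of separable convex functions. We also identify the least possible error for each individual tuple of operators, exactly for cocoercive operators (Theorem~\ref{th:exact}) and up to an arbitrarily small regularization error in general (Corollary~\ref{cor:exact}). It is approached by averaging runs of a method of modified reflections.

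That method is a form of expectation propagation~\cite{Minka}, or of vector approximate message passing~\cite{RSF,Takeuchi}, with frozen parameters. Such iterations are described in high dimension by a scalar recursion called state evolution, which was extended to nonseparable mappings in~\cite{FRSS}. The closest earlier work is that of Gerbelot, Abbara and Krzakala~\cite{GAK}, who used frozen parameters, and the link with Peaceman--Rachford splitting, for least squares with a separable penalty. We borrow these ideas and the conditioning technique of~\cite{RSF,Takeuchi}. Our lower bound is in the spirit of the optimality of message passing for Gaussian estimation problems~\cite{CMW}. Average-case optimal methods for quadratic minimization were studied in~\cite{PS}.

State evolution does not by itself give~\eqref{eq:rate}. Its contraction factor can be arbitrarily close to one, and then the decay is governed by the next term in the recursion. We control that term by proving that the derivative of a nonexpansive self-mapping of $\R^d$ has noise sensitivity at least of square-root order, with a constant independent of $d$ (Theorem~\ref{th:noise}). For $d=1$ this is a consequence of Borell's inequality~\cite{Borell}. For large $d$ one must rule out derivatives that stay close to the orthogonal group while turning slowly. This is a rigidity statement in the spirit of~\cite{FJM}, where the constants depend on the dimension. We derive it from a short estimate of Korn type for monotone mappings.

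Section~\ref{sec:prelim} collects the facts that we use, and Section~\ref{sec:noise} proves the noise sensitivity inequality. In Section~\ref{sec:method} we define the method and bound its scalar error sequence. Section~\ref{sec:opt} shows that this sequence is the optimal error and deduces~\eqref{eq:rate}.

\section{Preliminaries}\label{sec:prelim}

We work in $\R^d$ and follow the terminology of~\cite{BC}. In particular, $B:\R^d\to\R^d$ is \emph{$\lambda$-cocoercive} if $\langle x-y,Bx-By\rangle\geq\lambda\|Bx-By\|^2$ for all $x,y$. The projector onto a subspace $V$ is $P_V$. For $d\times d$ matrices we use the normalized quantities
$$\langle M,N\rangle:=\frac1d\operatorname{tr}(M^TN),\qquad |M|_2^2:=\langle M,M\rangle,\qquad |M|_1:=\max_{Q\text{ orthogonal}}\langle M,Q\rangle.$$
Thus $|M|_1$ is the mean singular value, and $|M|_2^2\leq\|M\|\,|M|_1$, where $\|M\|$ is the operator norm.

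\begin{fact}\label{fact:mono}
A mapping $F:\R^d\to\R^d$ is nonexpansive if and only if $F=2J_A-\Id$ for a maximally monotone operator $A$. For such $A$ and $\lambda>0$, the Yosida approximation $B:=(\Id-J_{\lambda A})/\lambda$ is $\lambda$-cocoercive, $Bx\in A(x-\lambda Bx)$ for all $x$, and
\begin{equation}\label{eq:yosida}
J_{tB}=\frac{\lambda}{\lambda+t}\Id+\frac{t}{\lambda+t}J_{(\lambda+t)A},\quad\text{for all }t>0.
\end{equation}
\end{fact}
\begin{proof}
See~\cite[Chapter~23]{BC}.
\end{proof}

A \emph{Gaussian vector} will always have mean zero and covariance $\Id/d$. Given independent Gaussian vectors $\xi,\xi'$ in $\R^d$ and a square integrable, vector or matrix valued mapping $F$, we set
$$k_F(s):=\E\left\langle F(\xi),F\big(s\xi+\sqrt{1-s^2}\,\xi'\big)\right\rangle,\qquad s\in[-1,1].$$

\begin{fact}\label{fact:gauss}
The following hold.
\begin{enumerate}[label=(\roman*)]
\item $k_F(s)=\sum_{j\geq0}c_js^j$ with $c_j\geq0$ and $c_0=\|\E F(\xi)\|^2$. For $s\in[0,1]$,
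$$k_F(s)=\E\big\|\E[F(\sqrt s\,\xi+\sqrt{1-s}\,\xi')\mid\xi]\big\|^2.$$
\item If $F:\R^d\to\R^d$ is Lipschitz, with derivative $DF$, then $k_F'=k_{DF}$, and $\E\langle F(\xi),Q\xi\rangle=\E\langle DF(\xi),Q\rangle$ for every matrix $Q$.
\item A real $L$-Lipschitz function of finitely many independent Gaussian vectors differs from its mean by more than $\varepsilon$ with probability at most $Ce^{-cd}$, where $C,c>0$ depend only on $L$ and $\varepsilon$. The same is true of the inner product of two $L$-Lipschitz mappings with second moments at most $L^2$.
\end{enumerate}
\end{fact}
\begin{proof}
Items (i) and (ii) are the Hermite expansion and Gaussian integration by parts, and the first part of (iii) is Gaussian concentration; see~\cite[Chapter~1]{Bog}. The second part follows by polarization, since an $L$-Lipschitz function has variance at most $L^2/d$.
\end{proof}

We now fix the class of problems and the class of algorithms.

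\begin{definition}
For $R\geq1$, we denote by $\cK_R$ the event that problem~\eqref{eq:random} has a solution $p$ with multipliers $u_i\in\sA_i(p)$ such that $p+\sum_iu_i=q$ and $\sum_i\|u_i\|^2\leq R^2$.
\end{definition}

\begin{definition}\label{def:alg}
In each of its rounds, an \emph{$n$-round algorithm} chooses finitely many triples $(i,t,y)$ and receives the vectors $J_{t\sA_i}(y)=U_i^TJ_{tA_i}(U_iy)$. After $n$ rounds it returns a vector $\widehat p$. Its choices and its output are measurable functions of the answers from earlier rounds and of a random seed independent of the rotations. These functions may depend on $q$ and $A_1,\ldots,A_r$.
\end{definition}

Our lower bounds remain valid, with the same proof, if $J_{tA_i}$ is replaced in this definition by any other Borel mapping.

\begin{lemma}\label{lem:reg}
Let $B_i$ be the Yosida approximation of $A_i$ with parameter $\lambda$, let $\sB_i:=U_i^TB_iU_i$ and let $p^\lambda:=J_{\sB_1+\cdots+\sB_r}(q)$. On $\cK_R$,
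$$\sum_i\|\sB_ip^\lambda\|^2\leq R^2\quad\text{and}\quad\|p^\lambda-p\|\leq \frac{R\sqrt\lambda}{2}.$$
In particular, if $\cK_R\neq\emptyset$, then $\|B_i0\|\leq R+(1+\sqrt rR)/\lambda$ for all $i$.
\end{lemma}
\begin{proof}
Put $v_i:=\sB_ip^\lambda\in\sA_i(p^\lambda-\lambda v_i)$. Adding the inequalities $\langle p^\lambda-\lambda v_i-p,v_i-u_i\rangle\geq0$ gives $\|p^\lambda-p\|^2\leq\lambda\sum_i\langle v_i,u_i-v_i\rangle$. Both estimates follow by the Cauchy--Schwarz inequality. Finally, $\|p^\lambda\|\leq1+\sqrt rR$ and $B_i$ is $1/\lambda$-Lipschitz.
\end{proof}

\section{Noise sensitivity of reflected resolvents}\label{sec:noise}

The trace of the derivative of a monotone mapping controls the symmetric part of that derivative. The next lemma shows that it also controls the oscillation of the whole derivative, after smoothing.

\begin{lemma}\label{lem:korn}
Let $V:\R^d\to\R^d$ be Lipschitz and monotone, let $a,b,\xi$ be independent Gaussian vectors, and set $M_V(x):=\E\, DV\big((x+b)/\sqrt2\big)$. Then,
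$$\E|M_V(a)-M_V(-a)|_1\leq4\sqrt2\;\E\langle DV(\xi),\Id\rangle.$$
\end{lemma}
\begin{proof}
Adding the monotonicity inequalities for the pairs $(x,y)$ and $(-x,y)$, we get
\begin{equation}\label{eq:three}
\langle V(x)+V(-x),y\rangle\leq\langle V(x),x\rangle+\langle V(-x),-x\rangle+2\langle V(y),y\rangle.
\end{equation}
Choose measurably an orthogonal matrix $Q(a)$ that attains the maximum defining $|M_V(a)-M_V(-a)|_1$, and take $x:=(a+b)/\sqrt2$ and $y:=Q(a)b$. Each of $x$, $-x$ and $y$ is a Gaussian vector. By Fact~\ref{fact:gauss}(ii), the right-hand side of~\eqref{eq:three} has mean $4\E\langle DV(\xi),\Id\rangle$. By the same fact, applied in the variable $b$, the conditional mean of the left-hand side given $a$ is $\langle M_V(a)-M_V(-a),Q(a)\rangle/\sqrt2$.
\end{proof}

\begin{theorem}[Noise sensitivity inequality]\label{th:noise}
Let $F:\R^d\to\R^d$ be nonexpansive and set $\eta_F:=1-k_{DF}$. Then,
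$$\eta_F(1-t)\geq\frac{\sqrt t}{27}\,\eta_F(0),\quad\text{for all }t\in[0,1].$$
\end{theorem}
\begin{proof}
By Fact~\ref{fact:gauss}(i), the function $\eta:=\eta_F$ is nonnegative, nonincreasing and concave on $[0,1]$. Hence $\eta(1-t)\geq t\eta(0)$, which settles the cases $t=0$ and $t>2/3$. Let $0<t\leq2/3$ and $s:=1-t$, and let $z,a,b,\xi$ be independent Gaussian vectors.

Set $N(z):=\E[DF(\sqrt s\,z+\sqrt t\,\xi)\mid z]$ and choose an orthogonal matrix $O=O(z)$ with $\langle N(z),O\rangle=|N(z)|_1$. The mapping
$$V(x):=x-\frac1{\sqrt t}\,O^TF(\sqrt s\,z+\sqrt t\,x)$$
is the identity minus a nonexpansive mapping, so it is monotone. Since $\|N(z)\|\leq1$,
$$\E[\langle DV(\xi),\Id\rangle\mid z]=1-|N(z)|_1\leq1-|N(z)|_2^2,$$
and the last expression has mean $\eta(s)$. Now define
$$M(y):=\E\, DF\big(\sqrt{1-t/2}\,y+\sqrt{t/2}\,b\big),\qquad y_\pm:=\frac{\sqrt s\,z\pm\sqrt{t/2}\,a}{\sqrt{1-t/2}}.$$
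Then $M_V(\pm a)=\Id-O^TM(y_\pm)$. As $O$ is orthogonal, Lemma~\ref{lem:korn} gives
\begin{equation}\label{eq:step}
\E|M(y_+)-M(y_-)|_1\leq4\sqrt2\,\eta(s).
\end{equation}

The Gaussian vectors $y_\pm$ have correlation $\cos\alpha$, where $\sin^2(\alpha/2)=t/(2-t)$, so $\sqrt{2t}\leq\alpha\leq\pi/2$. We chain~\eqref{eq:step} along a circle, as is done for sets in~\cite{KKO}. Let $\ell:=\lfloor\pi/(2\alpha)\rfloor$, so that $\ell\alpha\in[\pi/4,\pi/2]$, and put $y_j:=z\cos(j\alpha)+a\sin(j\alpha)$. Each pair $(y_j,y_{j+1})$ has the law of $(y_+,y_-)$. Since $\|M(y)\|\leq1$,
$$\E|M(y_0)-M(y_\ell)|_2^2\leq2\,\E|M(y_0)-M(y_\ell)|_1\leq8\sqrt2\,\ell\,\eta(s)\leq\frac{4\pi}{\sqrt t}\,\eta(s).$$
By Fact~\ref{fact:gauss}(i), the left-hand side equals
$$2\big(k_M(1)-k_M(\cos\ell\alpha)\big)\geq\tfrac12\big(k_M(1)-k_M(0)\big)=\tfrac12\big(\eta(0)-\eta(1-t/2)\big)\geq\tfrac12\big(\eta(0)-\eta(s)\big).$$
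Therefore $\eta(0)\leq(1+8\pi/\sqrt t)\,\eta(s)\leq27\eta(s)/\sqrt t$.
\end{proof}

\begin{remark}\label{rem:fold}
The exponent $1/2$ is sharp. For $F(x)=(|x_1|,\ldots,|x_d|)$, Sheppard's formula gives $\eta_F(1-t)=\frac2\pi\arccos(1-t)\leq\sqrt t$. It also matters that $F$ maps the space into itself. The derivative of the isometric immersion $x\mapsto(\cos x,\sin x)$ of $\R$ into $\R^2$ has noise sensitivity $1-e^{-t}$.
\end{remark}

\section{A parallel method of modified reflections}\label{sec:method}

In this section, $B_1,\ldots,B_r:\R^d\to\R^d$ are $\lambda$-cocoercive, $r\geq2$ and $\sB_i:=U_i^TB_iU_i$. For general operators they will be Yosida approximations, whose resolvents cost one evaluation by~\eqref{eq:yosida}. The bound in Proposition~\ref{prop:decay} will not depend on $\lambda$.

\begin{definition}
Given positive numbers $m$ and $\gamma_i,\sigma_i$, for $i=1,\ldots,r$, set
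$$X_i(x):=J_{B_i/\gamma_i}\left(\frac{\sigma_i}{\gamma_i}x\right),\qquad Y_i:=X_i-m\sigma_i\Id,\qquad\psi_i:=\big(\E\|Y_i(\xi)\|^2\big)^{1/2}.$$
These numbers form a \emph{calibration} of $B_1,\ldots,B_r$ if, for all $i$,
\begin{equation}\label{eq:cal}
\E\langle Y_i(\xi),\xi\rangle=0,\qquad m^2\sigma_i^2=m^2+\sum_{j\neq i}\psi_j^2,\qquad\sum_{j=1}^r(1-m\gamma_j)=1-m.
\end{equation}
\end{definition}

\begin{proposition}\label{prop:cal}
Every calibration satisfies $\sigma_i\geq1$ and $1\leq\gamma_i\leq1/m\leq1+r/\lambda$. If $\|B_i0\|\leq L$ for all $i$, there is a calibration whose numbers $\sigma_i$ are bounded in terms of $r$, $\lambda$ and $L$.
\end{proposition}
\begin{proof}
For arbitrary $\gamma_i,\sigma_i>0$, put
$$m_i:=\frac{\E\langle X_i(\xi),\xi\rangle}{\sigma_i},\qquad b_i:=\frac1{m_i}-\gamma_i,\qquad V_i:=\frac{\E\|X_i(\xi)\|^2}{m_i^2}-\sigma_i^2\geq0.$$
The mapping $\gamma_i\Id+B_i$ is $\gamma_i$-strongly monotone and $(\gamma_i+1/\lambda)^{-1}$-cocoercive. So its inverse is $1/\gamma_i$-Lipschitz and $(\gamma_i+1/\lambda)^{-1}$-strongly monotone, and Fact~\ref{fact:gauss}(ii) gives $0\leq b_i\leq1/\lambda$. For a calibration, $m_i=m$ and $1/m=1+\sum_jb_j$, which proves the first assertion.

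For $T\geq1$, let $\Omega$ be the compact convex set of tuples $(\gamma_i,\sigma_i^2)_{i=1}^r$ with $1\leq\gamma_i\leq1+r/\lambda$ and $1\leq\sigma_i^2\leq T\gamma_i$. Consider on $\Omega$ the continuous mapping given by
$$\gamma_i':=1+\sum_{j\neq i}b_j,\qquad(\sigma_i')^2:=1+\sum_{j\neq i}V_j.$$
Monotonicity gives $\langle\sigma_i\xi-\gamma_iX_i(\xi)-B_i0,X_i(\xi)\rangle\geq0$. Hence $\E\|X_i(\xi)\|\leq\sigma_i+L$ and $\gamma_i\E\|X_i(\xi)\|^2\leq m_i\sigma_i^2+L(\sigma_i+L)$. It follows that $V_i\leq Tb_i+C\sqrt T$ on $\Omega$, where $C$ depends only on $r,\lambda,L$. Thus
$$(\sigma_i')^2\leq1+T(\gamma_i'-1)+rC\sqrt T\leq T\gamma_i'$$
for large $T$, and Brouwer's theorem provides a fixed point in $\Omega$. At that point, $1/m_i=1+\sum_jb_j$ does not depend on $i$. With $m:=m_i$ we have $\psi_i^2=m^2V_i$, and~\eqref{eq:cal} follows.
\end{proof}

Fix a calibration. Choose deterministic vectors $\zeta_1,\ldots,\zeta_r$ such that $q,\zeta_1,\ldots,\zeta_r$ are orthonormal, let $h_{i,0}:=\psi_i\zeta_i$, and set
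\begin{equation}\label{eq:alg}
\begin{aligned}
&\text{for } n=0,1,2,\ldots:\\
&\left\lfloor\begin{array}{l}
p_n=mq+\sum_{i=1}^rh_{i,n},\\
\text{for } i=1,\ldots,r:\\
\left\lfloor\begin{array}{l}
g_{i,n}=(p_n-h_{i,n})/m,\\
h_{i,n+1}=J_{\sB_i/\gamma_i}(g_{i,n}/\gamma_i)-mg_{i,n}.
\end{array}\right.
\end{array}\right.
\end{aligned}
\end{equation}

\begin{remark}
The last line equals $m\gamma_i(2\beta_iJ_{\sB_i/\gamma_i}-\Id)(g_{i,n}/\gamma_i)$ with $\beta_i:=1/(2m\gamma_i)$, so it is a modified reflection, where $\beta_i$ may exceed one. If $r=2$ and $\gamma_1=\gamma_2=\gamma$, then $\beta_i=\beta:=1/(1+m)$ and $1/\gamma=2(1-\beta)$. In that case $x_n:=g_{1,2n}/\gamma-q$ is the AAMR sequence of~\cite[Theorem~3.1]{AC} for $\sB_1$ and $\sB_2$, with relaxation parameter one as in~\cite{ABMW}.
\end{remark}

\subsection{The error sequence}

We abbreviate
$$k_i:=k_{Y_i},\qquad w_i:=1-m\gamma_i\in[0,1-m],\qquad\phi_i:=m\sigma_i,\qquad\rho^2:=m^2+\sum_j\psi_j^2=\phi_i^2+\psi_i^2.$$

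\begin{definition}
The \emph{error sequence} of a calibration is $e_n:=\sum_ie_{i,n}$, where
\begin{equation}\label{eq:rec}
e_{i,0}:=\psi_i^2,\qquad f_{i,n}:=\sum_{j\neq i}e_{j,n},\qquad e_{i,n+1}:=k_i(1)-k_i\left(1-\frac{f_{i,n}}{\phi_i^2}\right).
\end{equation}
\end{definition}

We have $f_{i,0}<\phi_i^2$ and $k_i(1)=\psi_i^2$, and $k_i$ is nonnegative and nondecreasing on $[0,1]$. So each sequence $(e_{i,n})_{n=0}^\infty$ is well defined, nonnegative and nonincreasing. Theorem~\ref{th:noise} enters through the next estimate.

\begin{lemma}\label{lem:onestep}
Let $\Delta_i:=w_i\rho^2-\psi_i^2$ and $\Delta_i^+:=\max\{\Delta_i,0\}$. Then,
\begin{equation}\label{eq:onestep}
(1-w_i)e_{i,n+1}\leq w_if_{i,n}-\frac{\Delta_i^+}{41}\left(\frac{f_{i,n}}{\phi_i^2}\right)^{3/2}.
\end{equation}
Consequently, $E_n:=\sum_i(1-w_i)e_{i,n}$ satisfies
\begin{equation}\label{eq:lyap}
E_{n+1}\leq E_n-me_n-\frac1{41}\sum_i\Delta_i^+\left(\frac{f_{i,n}}{\phi_i^2}\right)^{3/2}.
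\end{equation}
\end{lemma}
\begin{proof}
We omit the index $i$. The mapping $F:=\frac{2\gamma}{\sigma}X-\Id$ is a rescaled reflected resolvent, so it is nonexpansive. We have $\E\langle DF(\xi),\Id\rangle=1-2w$ and $Y=\frac{\sigma}{2\gamma}(F-(1-2w)\Id)$. Since $\sigma/\gamma=\phi/(1-w)$, Fact~\ref{fact:gauss}(ii) gives
$$w\phi^2-(1-w)k'(s)=\frac{\phi^2}{4(1-w)}\,\eta_F(s).$$
At $s=0$ this quantity is nonnegative. It is also at least $w\phi^2-(1-w)\psi^2=\Delta$, because $k'(0)\leq k(1)$. By Theorem~\ref{th:noise},
$$(1-w)k'(1-t)\leq w\phi^2-\frac{\sqrt t}{27}\Delta^+,\quad\text{for all }t\in[0,1].$$
Integration over $[0,f_{i,n}/\phi^2]$ yields~\eqref{eq:onestep}. Summing over $i$ yields~\eqref{eq:lyap}, since $\sum_iw_if_{i,n}=\sum_j(1-m-w_j)e_{j,n}=E_n-me_n$.
\end{proof}

The term $-me_n$ in~\eqref{eq:lyap} is of little use when $m$ is small. We show next that a bound on the numbers $\gamma_i\psi_i$ then forces the last term to act. These numbers are bounded by the multipliers, as we shall see in Theorem~\ref{th:exact}(iii).

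\begin{proposition}\label{prop:decay}
There is an absolute constant $C$ such that, if $R\geq1$ and $\sum_i\gamma_i^2\psi_i^2\leq R^2$, then
$$e_n\leq C\min\left\{\frac{R^2}{n^2},\frac{R^6}{n^4}\right\},\quad\text{for all }n\geq1.$$
\end{proposition}
\begin{proof}
Here $c$ and $C$ denote positive absolute constants. Relabel so that $w_1$ is the largest weight, and put
$$w:=1-w_1,\qquad\nu:=\frac mw=\frac1{\gamma_1}\in[m,1],\qquad H_n:=\frac{E_n}{w}\geq e_n.$$
For $j\neq1$ we have $w_j\leq1/2$, so $m\gamma_j\geq1/2$. Moreover, $\sum_{j\neq1}w_j=w-m$. The hypothesis gives
\begin{equation}\label{eq:sizes}
\phi_1^2=m^2+\sum_{j\neq1}\psi_j^2\leq5R^2m^2,\qquad\rho^2=\phi_1^2+\psi_1^2\leq6R^2\nu^2.
\end{equation}
The inequalities $(1-w_i)e_{i,n+1}\leq w_if_{i,n}$ and $e_{i,n+1}\leq e_{i,n}$ imply
\begin{equation}\label{eq:compare}
H_{n+1}\leq2e_n,\qquad E_{n+1}\leq2f_{1,n},\qquad e_{n+1}\leq2f_{j,n}\quad(j\neq1).
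\end{equation}
Indeed, apply the first inequality for $i\neq1$, for $i=1$ and for $i=j$, respectively, and the second one for the remaining indices. In particular, $H_{n+2}\leq4f_{j,n}$ for $j\neq1$. From~\eqref{eq:lyap}--\eqref{eq:compare} we obtain
\begin{equation}\label{eq:geom}
(1+\nu/2)H_{n+1}\leq H_n,\qquad H_1\leq2\rho^2\leq12R^2\nu^2.
\end{equation}
As $(1+\nu/2)^{-n}\leq C(\nu n)^{-2}$, it follows that $H_n\leq CR^2/n^2$. This is the first bound.

For the second bound it suffices to prove that
\begin{equation}\label{eq:claim}
H_n\leq\frac{CR^6\nu^2}{n^2},\quad\text{for all }n\geq1,
\end{equation}
because then $e_{2n+1}\leq e_{2n}\leq(1+\nu/2)^{-n}H_n\leq CR^6/n^4$. If $\nu\geq1/(40R^2)$, then~\eqref{eq:claim} follows from $H_n\leq CR^2/n^2$. So assume that $\nu<1/(40R^2)$.

We use the following observation. If $(x_n)$ is nonnegative and nonincreasing, $x_1\leq10S$ and
\begin{equation}\label{eq:ode}
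x_{n+2}\leq x_n-c\,S^{-1/2}x_{n+2}^{3/2},
\end{equation}
then $x_n\leq CS/n^2$. In fact, $\sqrt{S/x_n}$ grows by at least a positive constant in every two steps. This is clear if $x_{n+2}\leq x_n/2$, and otherwise it follows from~\eqref{eq:ode} and $x_{n+2}^{-1/2}-x_n^{-1/2}\geq(x_n-x_{n+2})/(2x_n^{3/2})$.

\emph{Case 1: $w\rho^2\geq4\phi_1^2$.} Since $m\leq w/2$,
$$\sum_{j\neq1}\Delta_j=(w-m)\rho^2-(\phi_1^2-m^2)\geq\frac{w\rho^2}{4}.$$
Also $f_{j,n}/\phi_j^2\geq H_{n+2}/(4\rho^2)$ for $j\neq1$. Dividing~\eqref{eq:lyap} by $w$, we get~\eqref{eq:ode} for $x_n=H_n$ and $S=\rho^2$. Hence $H_n\leq C\rho^2/n^2$, and~\eqref{eq:claim} follows from~\eqref{eq:sizes}.

\emph{Case 2: $w\rho^2<4\phi_1^2$.} Now $\rho^2\leq20R^2m^2/w=20R^2\nu m\leq m/2$, so
$$\sum_i\Delta_i=(1-m)\rho^2-(\rho^2-m^2)=m^2-m\rho^2\geq\frac{m^2}{2}.$$
By~\eqref{eq:sizes}, \eqref{eq:compare} and $\phi_j^2\leq20R^2m^2/w$, we have $f_{i,n}/\phi_i^2\geq E_{n+2}/(80R^2m^2)$ for every $i$. Thus~\eqref{eq:lyap} gives~\eqref{eq:ode} for $x_n=E_n$ and $S=R^6m^2$, and $E_1\leq2\phi_1^2\leq10S$. Hence $H_n\leq CR^6m^2/(wn^2)$. Since $m^2/w\leq\nu^2$, this proves~\eqref{eq:claim}.
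\end{proof}

\section{Optimality for the resolvent of a finite sum}\label{sec:opt}

We now let $d\to\infty$. A \emph{regular family} consists, for each $d$ in an infinite set, of $\lambda$-cocoercive operators $B_1,\ldots,B_r$ on $\R^d$ and a calibration, with $\|B_i0\|\leq L$ and $\sigma_i\leq L$, where $r$, $\lambda$ and $L$ do not depend on $d$. By Proposition~\ref{prop:cal}, $m$ is then bounded away from zero, and the mappings $Y_i$ have bounded Lipschitz constants and second moments. The functions $k_i$ have bounded Lipschitz constants as well. We write $o(1)$ for quantities that tend to zero in probability, and $\sY_i:=U_i^TY_iU_i$.

\subsection{What an algorithm learns about the rotations}

\begin{definition}
Put $U_0:=\Id$. An \emph{exploration} is a list of $o(d)$ orthonormal random vectors $v_1,v_2,\ldots$, with deterministic length and deterministic labels $\iota(k)\in\{0,\ldots,r\}$, such that each $U_{\iota(k)}v_k$ is $\cF_{k-1}$-measurable. Here $\cF_k$ is generated by the vectors $U_iv_l$ with $l\leq k$ and $0\leq i\leq r$. We set
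$$W_k:=\spa\{v_1,\ldots,v_k\},\qquad N_i:=\spa\{v_k:\iota(k)=i\},\qquad G_i:=\spa\{v_k:\iota(k)\neq i\}.$$
\end{definition}

If $f$ is $\cF_{k-1}$-measurable, we can \emph{adjoin} $U_i^Tf$ with label $i$. This means that $U_iv_k$ is the normalized component of $f$ orthogonal to $U_iW_{k-1}$, or any measurably chosen unit vector orthogonal to that subspace if the component vanishes. Then $U_i^Tf$ belongs to $W_k$ and is $\cF_k$-measurable. In particular, we can adjoin with label $i$ the value of a resolvent of $\sB_i$ at any known point of $W_{k-1}$.

\begin{lemma}\label{lem:explore}
Consider a regular family, an exploration and $i\in\{1,\ldots,r\}$. Let $k=k(d)$ be deterministic and let $V$ be an $\cF_k$-measurable subspace of dimension $o(d)$. Then, uniformly over unit vectors $\theta,\theta'\in G_i$:
\begin{enumerate}[label=(\roman*)]
\item $\|P_{G_i}\sY_i(\theta)\|=o(1)$;
\item $\langle\sY_i(\theta),\sY_i(\theta')\rangle=k_i(\langle\theta,\theta'\rangle)+o(1)$;
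\item $\|P_VU_i\sY_i(\theta)\|^2\leq k_i(\|P_{W_k}\theta\|^2)+o(1)$;
\item $\|P_VU_i\theta\|=o(1)$ if $\theta\perp W_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Given $\cF_l$, the rotations are independent, and each is uniform among the orthogonal matrices with the known values on $W_l$. This follows by induction. Step $l$ first reveals $v_l$, which involves only $U_{\iota(l)}$, and then reveals the images of this known vector under the other rotations. In particular, if $\iota(l)\neq i$, then $U_iv_l$ is uniform on the unit sphere of $(U_iW_{l-1})^\perp$, given $\cF_{l-1}$.

Take independent auxiliary variables $z_{jl}\sim N(0,1/d)$ and $\chi_l\geq0$, where $d\chi_l^2$ is chi-squared with $d-l+1$ degrees of freedom, and enlarge $\cF_l$ by $\chi_{l'}$ and $z_{jl'}$ for $j<l'\leq l$. For $\iota(l)\neq i$, the vector
$$\xi_l:=\chi_lU_iv_l+\sum_{j<l}z_{jl}U_iv_j$$
is Gaussian, $\cF_l$-measurable and independent of $\cF_{l-1}$. Define the linear mapping $\Xi$ on $G_i$ by $\Xi v_l:=\xi_l$. Since the exploration has length $o(d)$, the norm bound for matrices with independent subgaussian entries~\cite[Theorem~4.4.5]{Ver} gives
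$$\|\Xi-U_i|_{G_i}\|\leq\max_l|\chi_l-1|+\|(z_{jl})_{j<l}\|=o(1).$$
So we may replace $U_i\theta$ by $\Xi\theta$, and $U_i\sY_i(\theta)$ by $Y_i(\Xi\theta)$.

Fix $\varepsilon>0$ and fix the coordinates of $\theta,\theta'$ in the basis $(v_l)$. Then $\Xi\theta$ and $\Xi\theta'$ are Gaussian vectors with correlation $\langle\theta,\theta'\rangle$. By~\eqref{eq:cal}, the variable $\langle Y_i(\Xi\theta),\Xi\theta'\rangle$ has mean zero, and $\langle Y_i(\Xi\theta),Y_i(\Xi\theta')\rangle$ has mean $k_i(\langle\theta,\theta'\rangle)$. Next, let $v\in V$ be an $\cF_k$-measurable unit vector and put $\overline Y:=\E[Y_i(\Xi\theta)\mid\cF_k]$. The conditional mean of $\langle v,Y_i(\Xi\theta)\rangle$ is at most $\|\overline Y\|$. Here $\overline Y$ is a Lipschitz function of $\Xi P_{W_k}\theta$, and $\E\|\overline Y\|^2=k_i(\|P_{W_k}\theta\|^2)$ by Fact~\ref{fact:gauss}(i). Finally, if $\theta\perp W_k$, then $\langle v,\Xi\theta\rangle$ has conditional mean zero.

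By Fact~\ref{fact:gauss}(iii), each of these variables is within $\varepsilon$ of the stated mean or conditional mean, except with probability $Ce^{-cd}$. The unit spheres in which $\theta$, $\theta'$ and $v$ vary have $\varepsilon$-nets with $e^{o(d)}$ points. A union bound and Lipschitz continuity give all four assertions up to an error $C\varepsilon+o(1)$, and $\varepsilon$ is arbitrary.
\end{proof}

\subsection{The least error for given operators}

Fix $K\geq1$ and run~\eqref{eq:alg} $K$ times, with starting vectors $\zeta_i^l$, for $1\leq l\leq K$, which are all orthonormal and orthogonal to $q$. We mark the runs with the superscript $l$ and put $\overline p_n:=\frac1K\sum_lp_n^l$.

\begin{theorem}[Exact optimal error]\label{th:exact}
Consider a regular family, let $p:=J_{\sB_1+\cdots+\sB_r}(q)$, and fix $n$ and $K$. Then, as $d\to\infty$:
\begin{enumerate}[label=(\roman*)]
\item $\|\overline p_n-p\|^2=\left(1+\frac1K\right)e_n+o(1)$;
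\item every $n$-round algorithm with $o(d)$ evaluations satisfies $\|\widehat p-p\|^2\geq e_n-o(1)$;
\item $\|\sB_ip\|^2=\gamma_i^2\psi_i^2+w_i^2\sigma_i^2+o(1)$, for all $i$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $N>n$. Consider any exploration that starts with $q$ and the vectors $\zeta_i^l$, with label $0$, and that later adjoins all the resolvent values in the first $N+1$ steps of each run. Put $\theta^l_{i,t}:=g^l_{i,t}/\sigma_i$, so that
\begin{equation}\label{eq:theta}
\theta^l_{i,t}=\frac1{\phi_i}\Big(mq+\sum_{j\neq i}h^l_{j,t}\Big),\qquad h^l_{i,t+1}=\sY_i(\theta^l_{i,t}).
\end{equation}

\emph{Step 1: the geometry of the runs.} We claim that $\theta^l_{i,t}$ is within $o(1)$ of a unit vector of $G_i$, that $h^l_{i,t+1}$ is within $o(1)$ of $N_i$, and that $\|h^l_{i,t+1}\|^2=\psi_i^2+o(1)$. The vectors $q$, $\zeta_j^l$ and the subspaces $N_1,\ldots,N_r$ are mutually orthogonal. So the first claim follows from~\eqref{eq:cal} and the other two at time $t-1$, or from the initialization if $t=0$. The other two at time $t$ follow from the first and Lemma~\ref{lem:explore}(i)--(ii), because $h^l_{i,t+1}\in N_i\oplus G_i$.

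Next, for $(l,t)\neq(l',t')$ with $t\leq t'\leq N+1$,
\begin{equation}\label{eq:dist}
\|h^l_{i,t}-h^{l'}_{i,t'}\|^2=2e_{i,t}+o(1),\qquad\|p^l_t-p^{l'}_{t'}\|^2=2e_t+o(1).
\end{equation}
For $t=0$ the first identity holds by orthogonality. If it holds for the times $t,t'$ and all $i$, then $\langle\theta^l_{i,t},\theta^{l'}_{i,t'}\rangle=1-f_{i,t}/\phi_i^2+o(1)$ by~\eqref{eq:theta}. Lemma~\ref{lem:explore}(ii) and~\eqref{eq:rec} then give it for the times $t+1,t'+1$. The second identity follows from the first by orthogonality.

\emph{Step 2: the runs approach $p$.} We drop the superscript $l=1$, and let $C$ be independent of $d$ and $N$. By~\eqref{eq:alg}, the point $x_i:=J_{\sB_i/\gamma_i}(g_{i,N}/\gamma_i)$ satisfies
\begin{equation}\label{eq:graph}
x_i=p_N+h_{i,N+1}-h_{i,N},\qquad\sB_ix_i=g_{i,N}-\gamma_ix_i=w_ig_{i,N}-\gamma_ih_{i,N+1}.
\end{equation}
The last equation in~\eqref{eq:cal} gives $\sum_i(g_{i,N}-\gamma_ip_N)=q-p_N$. Since the $\sB_i$ are Lipschitz and monotone, \eqref{eq:dist} and~\eqref{eq:graph} yield
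\begin{equation}\label{eq:close}
\|p_N-p\|\leq\Big\|p_N+\sum_i\sB_ip_N-q\Big\|\leq C\sqrt{e_N}+o(1).
\end{equation}
As $me_t\leq E_t\leq e_t$, inequality~\eqref{eq:lyap} gives $e_N\leq(1-m)^Ne_0/m$. Thus $e_N\to0$ as $N\to\infty$, uniformly in $d$.

By~\eqref{eq:dist}, the points $p_n^1,\ldots,p_n^K,p_N$ have mutual squared distances $2e_n+o(1)$. Hence $\|\overline p_n-p_N\|^2=(1+1/K)e_n+o(1)$. By~\eqref{eq:graph} and Step~1, $\|\sB_ix_i\|^2=w_i^2\sigma_i^2+\gamma_i^2\psi_i^2+o(1)$. Since $N$ is arbitrary, \eqref{eq:close} proves (i) and (iii).

\emph{Step 3: the lower bound.} Our estimates hold for every sequence of deterministic algorithms, so we may condition on the seed. By adding evaluations, we may assume that each operator is evaluated the same deterministic number of times in every round.

We build an exploration as follows. Start with $q$, the $\zeta_i^l$ and the query points of the first round, all with label $0$, and call their span $Z_0$. Suppose that $Z_t$, with $t<n$, has been built and contains the query points of round $t+1$. The answers from operator $i$ in that round have the form $U_i^Tf$, where $f$ is already measurable. Choose a measurable subspace $V_i$ that contains $U_iZ_t$ and these vectors $f$, padded to a deterministic dimension. For each $i$, adjoin with label $i$ the images under $U_i^T$ of a basis of $V_i\cap(U_iZ_t)^\perp$. Then adjoin with label $0$ the query points of the next round, or $\widehat p$ if $t+1=n$. Call the resulting span $Z_{t+1}$. After $Z_n$, adjoin the resolvent values of the runs, so that Steps 1 and 2 apply.

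Almost surely, none of the adjoined basis vectors lies in the span of its predecessors. Therefore,
$$Z_{t+1}=U_i^TV_i+\big(G_i\cap Z_{t+1}\cap Z_t^\perp\big).$$
By Lemma~\ref{lem:explore}(iv), these two summands are orthogonal up to $o(1)$. Items (i) and (iii) of the same lemma now give, uniformly over unit vectors $\theta\in G_i$,
\begin{equation}\label{eq:learn}
\|P_{Z_{t+1}}\sY_i(\theta)\|^2\leq k_i\big(\|P_{Z_t}\theta\|^2\big)+o(1).
\end{equation}

We claim that
\begin{equation}\label{eq:far}
\dist^2(h_{i,t'},Z_t)\geq e_{i,t}-o(1),\quad\text{whenever } t\leq n\text{ and }t<t'\leq N.
\end{equation}
For $t=0$ this holds by Step~1, since $Z_0\subseteq G_i$. Each $Z_t$ is spanned by vectors of the exploration, so $P_{Z_t}$ maps every $N_j$ into itself. If~\eqref{eq:far} holds for $t,t'$ and all $i$, it follows from~\eqref{eq:theta} that
$$\|P_{Z_t}\theta_{i,t'}\|^2\leq1-\frac{f_{i,t}}{\phi_i^2}+o(1).$$
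Then~\eqref{eq:learn}, the monotonicity of $k_i$ and~\eqref{eq:rec} give~\eqref{eq:far} for $t+1,t'+1$. This proves the claim. Summing over $i$, we get $\dist^2(p_N,Z_n)\geq e_n-o(1)$. Since $\widehat p\in Z_n$ and $N$ is arbitrary, (ii) follows from~\eqref{eq:close}.
\end{proof}

\begin{corollary}[Arbitrary maximally monotone operators]\label{cor:exact}
Fix $r$, $n$, $K$, $R$ and $\lambda>0$. For each $d$ in an infinite set, let $A_1,\ldots,A_r:\R^d\tto\R^d$ be maximally monotone, with $\cK_R\neq\emptyset$. Apply~\eqref{eq:alg} to their Yosida approximations with parameter $\lambda$, calibrated as in Proposition~\ref{prop:cal}. Then, on $\cK_R$, the solution $p$ of~\eqref{eq:random} and the output $\widehat p$ of any $n$-round algorithm with $o(d)$ evaluations satisfy
$$\|\overline p_n-p\|\leq\sqrt{\left(1+\tfrac1K\right)e_n}+\frac{R\sqrt\lambda}{2}+o(1),\qquad\|\widehat p-p\|\geq\sqrt{e_n}-\frac{R\sqrt\lambda}{2}-o(1).$$
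\end{corollary}
\begin{proof}
By Lemma~\ref{lem:reg} and Proposition~\ref{prop:cal}, the approximations form a regular family. Step~3 above does not depend on which mappings are evaluated, so it covers the resolvents of the $\sA_i$. Combine Theorem~\ref{th:exact} with Lemma~\ref{lem:reg}.
\end{proof}

\subsection{The optimal rate}

It remains to combine these results and to exhibit operators for which Proposition~\ref{prop:decay} is sharp.

\begin{theorem}[Optimal rate under random rotations]\label{th:main}
There are absolute constants $C,c>0$ with the following property. Fix $r\geq2$, $n\geq1$, $R\geq3$ and $\varepsilon>0$, put $\delta:=\min\{R/n,R^3/n^2\}$, and let $q$ be a unit vector.
\begin{enumerate}[label=(\roman*)]
\item There is $d_0=d_0(r,n,R,\varepsilon)$ such that the following holds for all $d\geq d_0$ and all maximally monotone $A_1,\ldots,A_r:\R^d\tto\R^d$. A single run of~\eqref{eq:alg}, applied to the Yosida approximations with $\lambda=n^{-4}$ and calibrated as in Proposition~\ref{prop:cal}, satisfies
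$$\Pro\big(\cK_R\text{ holds and }\|p_n-p\|>C\delta\big)\leq\varepsilon.$$
\item For all large $d$ there are gradients $A_1,\ldots,A_r$ of separable convex functions on $\R^d$ such that every $n$-round algorithm with $o(d)$ evaluations satisfies
$$\Pro\big(\cK_R\text{ holds and }\|\widehat p-p\|\geq c\delta\big)\to1\quad\text{as }d\to\infty.$$
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Suppose that the assertion fails along a sequence of dimensions and operators. Along it, $\Pro(\cK_R)>\varepsilon$. Lemma~\ref{lem:reg} and Theorem~\ref{th:exact}(iii) show that the deterministic number $\sum_i\gamma_i^2\psi_i^2$ is at most $4R^2$ for large $d$. By Proposition~\ref{prop:decay}, $\sqrt{e_n}\leq C_1\delta$ with $C_1$ absolute. Since $R\sqrt\lambda=R/n^2\leq\delta$, Corollary~\ref{cor:exact} gives $\|p_n-p\|\leq(\sqrt2C_1+\frac12)\delta+o(1)$ on $\cK_R$. This is a contradiction for $C:=\sqrt2C_1+1$.

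(ii) Set
$$m:=\frac1{8n},\qquad\gamma:=\frac{1+m}{2m},\qquad\sigma:=\frac{2R}{3}\geq2,\qquad\kappa:=\left(\frac{1-m}{1+m}\right)^2.$$
Then $\kappa^n\geq(1-4m)^n\geq1/2$. For large $d$, choose an integer $\ell$ such that $d-\ell$ is even and $\omega:=\ell/d\in[2/\sigma^2,3/\sigma^2]$. Consider the nonexpansive mapping
$$F(x):=\big(|x_1|,\ldots,|x_\ell|,\;x_{\ell+1},-x_{\ell+2},\ldots,x_{d-1},-x_d\big)+b.$$
We have $\E\langle F(\xi),\xi\rangle=0$ and $\E\|F(\xi)-\E F(\xi)\|^2=1-2\omega/\pi\leq1-\sigma^{-2}$. So we can choose the vector $b$, of bounded norm, such that $\kappa\,\E\|F(\xi)\|^2=1-\sigma^{-2}$. Define $B$ by
$$J_{B/\gamma}(y):=my+\frac{1-m}{2}\left(y+\frac\sigma\gamma F\left(\frac\gamma\sigma y\right)\right).$$
By Fact~\ref{fact:mono}, $B$ is a Yosida approximation with parameter $\lambda=m/((1-m)\gamma)$, so it is cocoercive, and $\|B0\|$ is bounded independently of $d$. It acts coordinatewise, so it is the gradient of a separable convex function.

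Take $A_1=A_2:=B$ and $A_i:=0$ for $i\geq3$, and let $B_i:=A_i$. For $i=1,2$, put $\gamma_i:=\gamma$ and $\sigma_i:=\sigma$. Then
$$Y_i=m\sigma\sqrt\kappa\,F,\qquad\psi_i^2=m^2(\sigma^2-1),\qquad w_i=\frac{1-m}{2}.$$
For $i\geq3$, put $\gamma_i:=1/m$ and $\sigma_i^2:=2\sigma^2-1$, so that $Y_i=0$ and $w_i=0$. These numbers satisfy~\eqref{eq:cal}, and we have a regular family. For $i=1,2$,
$$\gamma_i^2\psi_i^2+w_i^2\sigma_i^2\leq\big((1-w_i)^2+w_i^2\big)\sigma^2\leq\sigma^2.$$
Since $2\sigma^2<R^2$, Theorem~\ref{th:exact}(iii) shows that $\Pro(\cK_R)\to1$.

By Remark~\ref{rem:fold}, $k_F'(1-t)\geq1-\omega\sqrt t$. So the numbers $t_j:=e_{1,j}/(m\sigma)^2$ satisfy
$$t_0=1-\sigma^{-2}\geq\tfrac34,\qquad t_{j+1}\geq\kappa t_j\left(1-\tfrac23\omega\sqrt{t_j}\right).$$
Here $\frac23\omega\sqrt{t_j}\leq\frac12$, and $(1-x)^{-1/2}\leq1+x$ on $[0,\frac12]$. Thus $t_{j+1}^{-1/2}\leq\kappa^{-1/2}(t_j^{-1/2}+\omega)$, and hence $t_n^{-1/2}\leq\sqrt2\,(2+n\omega)$. We conclude that
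$$\sqrt{e_n}=m\sigma\sqrt{2t_n}\geq\frac{\sigma}{8n\,(2+3n/\sigma^2)}\geq2c\delta$$
for an absolute constant $c>0$. Theorem~\ref{th:exact}(ii) completes the proof.
\end{proof}

\begin{remark}\label{rem:worst}
The gain over $1/n$ is due to the random orientation, and not to knowledge of the operators. Take the instance of Theorem~\ref{th:main}(ii) with $R=3\sqrt n$, and scale $q$ and the graphs by $1/\sqrt n$. The multipliers then have norm at most $3$, and the error is at least $3c/n$. Append one coordinate that is not rotated and on which all operators vanish, and use it to complete $q$ to a unit vector. This leaves both the multipliers and the lower bound unchanged.
\end{remark}

\begin{remark}
Theorem~\ref{th:main} counts evaluations of the rotated resolvents. The calibration is a system of $2r+1$ scalar equations that involves only the unrotated operators, and we make no claim about the cost of solving it. Nor does the theorem describe the limit $n\to\infty$ in a fixed dimension.
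\end{remark}

\end{document}
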